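# The Price of Rankings in Learning from Demonstrations with Varying Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking of demonstrations says which trajectory is better but not by how much, while expected return depends on magnitudes. We determine what this missing information costs. Our central result is a rigidity theorem. Suppose that a Markov demonstrator forgets its state within $\tau$ steps, and that two rewards order half of its trajectories in the same way. Then the two returns are affinely related up to an error of $O(\tau)$, whatever the horizon and the number of states.

From this we derive the minimax regret of learning a confidence reweighting from $m$ ranked demonstrations, most of which may be malicious. With horizon $H$, state-action coverage $C$, reward complexity $d$, a fraction $\alpha$ of reliable demonstrations and $m\gtrsim d/\alpha$, it is
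$$\min\Big\{H,\ \sqrt{CH}\,\Big(\tau+\frac{dH}{\alpha^2m^2}\Big)\Big\}$$
up to a factor $\log m$. No expert demonstration and no model of preference noise is needed. If every policy forgets within $\tau$ steps and the learner may have its own rollouts compared, the price of ordinal feedback falls to $\Theta(\tau)$.

## 1 Introduction

We study a learner that receives demonstrations of mixed quality, together with a ranking of some of them. Zhang, Cao, Sadigh and Sui [1] proposed to reweight the demonstrated state-action pairs by a *confidence* score. They defined the optimal confidence as the one whose induced policy has the largest expected return. Their algorithm, CAIL, fits the confidence through a ranking loss. Their analysis shows descent and approximate stationarity of that loss, but does not bound the return of the learned policy.

Two obstacles separate a small ranking loss from a good policy. First, a ranking is unchanged by any increasing transformation of the returns, and such a transformation can change the optimal policy. Second, a good reweighting combines pieces of different demonstrations, so its trajectories may be far better than any that were ranked. Existing theory mostly assumes that comparisons are noisy according to a known link function, so that the frequency of errors reveals magnitudes. This excludes the exact rankings of [1].

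We show that magnitudes can be recovered from the additivity of returns instead. If a demonstrator forgets its past, then distant parts of its trajectory vary almost independently. One sum over these parts can then be a monotone function of another only if the function is nearly affine. An affine relation, unlike a monotone one, transfers to policies that the demonstrator covers one step at a time.

Our contributions are as follows.

- We prove this rigidity with error of the optimal order $\tau$ (Theorem 1). It yields a regret bound for any reward model in terms of its pairwise error rate and its scale (Theorem 2).
- We give an algorithm for the optimal confidence and a lower bound that matches it in all parameters simultaneously, up to $\log m$ (Theorems 3 and 4). A variant learns from polynomially many noisy comparisons with an unknown link.
- We show that, when all policies are forgetful, the order of trajectories determines a policy with regret $O(\tau)$, and that this is tight (Theorem 5). Having only demonstrations ranked therefore costs a factor of about $\sqrt{CH}$.

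## 2 Related Work

**Demonstrations with Varying Optimality.** Wu et al. [2] learn from numerical confidence labels. T-REX [3], D-REX [4] and CAIL [1] use rankings. The analysis in [4] gives a condition for exceeding the demonstrator in terms of the error of the learned reward. Kim et al. [5] recover a feasible reward set from declared numerical suboptimality levels. They select a reward by maximizing its gap over a baseline, which is related to our selection rule.

**Preference-based Learning: Known Link.** Zhan et al. [6] obtain guarantees under trajectory-level coverage, with a factor inverse to the smallest slope of the link. The closest results to ours are those of Jia, Rakhlin and Xie [7] and of Ren and Xie [8]. They show that state-action coverage suffices for one Markov behavior policy and Bradley–Terry comparisons. Their constants depend on the link over the whole range of returns, and in [7] they are exponential in that range. These works need no mixing assumption, and [8] treats unknown dynamics with single-policy coverage, but their bounds give nothing for exact rankings. Our Lemma 5(a) is a variance form of the change of trajectory measure lemma of [7].

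**Preference-based Learning: Unknown or No Link.** Zhang and Ying [9] converge to a stationary policy under an unknown link. Swamy et al. [10] replace expected return by a game-theoretic objective. Yu [11] shows that comparison-based updates can favor actions of lower mean. Skalse et al. [12] show that the ambiguity left by noiseless comparisons depends on the MDP and can be nonlinear. In measurement theory, an additive representation of an order on a sufficiently rich product space is unique up to affine maps [13, 14]. Theorem 1 is a quantitative counterpart for random trajectories.

**Techniques.** We adapt the characteristic-function method for inhomogeneous Markov chains [15, 16] and Esseen's concentration inequality [17]. Combining a matching of violated pairs with a birthday bound is an idea from monotonicity testing [18]. Error of order $m^{-2}$ from sorting $m$ linear measurements was observed numerically in [19]. We prove the versions of these tools that we need.

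## 3 Problem Setting

Consider a finite MDP with horizon $H$, whose state includes the time step. Write $X_h=(s_h,a_h)$ and $\xi=(X_1,\dots,X_H)$. A reward $r$ maps state-action pairs to $[-1,1]$. Its return is $\eta_r(\xi)=\sum_h r(X_h)$, with mean $\eta_r(\pi)$ under a policy $\pi$. The state-action distribution $p_\pi(s,a)$ is the probability of visiting $(s,a)$, divided by $H$.

The true reward $r^*$ lies in a known compact class $\mathcal R$. We assume that $\mathcal R$ has a $1/H$-net in sup norm with at most $e^d$ elements, so $d=\log|\mathcal R|$ is valid for a finite class. We count only annotations and treat the dynamics as known.

The learner competes with a given policy class $\Pi$ whose state-action distributions form a compact set. Let $\pi_r$ be any maximizer of $\eta_r$ over $\Pi$, and let
$$\operatorname{Reg}(\pi)=\eta_{r^*}(\pi_{r^*})-\eta_{r^*}(\pi).$$

**Definition 1 (Forgetting).** Let $1\le\tau\le H$ be an integer. A Markov policy is *$\tau$-forgetful* if, for every $h\le H-\tau$ and any two values that $X_h$ takes with positive probability, the two conditional laws of $X_{h+\tau}$ are within total variation distance $1/2$.

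For example, every Markov policy is $\tau$-forgetful if the environment resets with probability $1/\tau$ at each step.

**Demonstrations.** Demonstrations are independent draws from
$$P=\alpha\,\mathbb E_z[P_{\pi_z}]+(1-\alpha)Q .$$
Here $P_\pi$ is the trajectory law of $\pi$, and $Q$ is an arbitrary, possibly malicious, trajectory law. The random index $z$ ranges over at most $K\le\infty$ *reliable* demonstrators. Each is Markov, $\tau$-forgetful, and covers $\Pi$ at the state-action level:
$$\sum_{s,a}\frac{p_\pi(s,a)^2}{p_{\pi_z}(s,a)}\le C\qquad\text{for all }\pi\in\Pi .$$
A reliable demonstrator need not be good at the task. The learner is not told who produced a demonstration. We set
$$L=\min\{H,\ K\sqrt{\tau H}\}.$$

**Confidence.** Let $p_{\rm dem}$ be the state-action distribution of $P$. The problem of [1], with confidence bounded by $B$, is the case
$$\Pi=\{\pi:\ p_\pi=\beta\,p_{\rm dem}\text{ for some }0\le\beta\le B\},$$
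with $p_{\rm dem}$ regarded as known. Regret is then the loss against the optimal confidence. If $p_{\rm dem}\le B'p_{\pi_z}$ for all $z$, we may take $C=BB'$. When all data come from one reliable demonstrator, $C=B$.

**Rankings.** An annotator lists $m$ demonstrations with a known tolerance $\Delta\ge0$. Whenever $\xi$ is listed above $\xi'$, we have $\eta_{r^*}(\xi)\ge\eta_{r^*}(\xi')-\Delta$. Errors within the tolerance may be adversarial. Exact rankings have $\Delta=0$.

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. In hypotheses, $c$ is a sufficiently large absolute constant.

## 4 Learning the Confidence from Rankings

Let $\mathcal V$ be the set of rewards that explain the ranking:
$$\mathcal V=\{r\in\mathcal R:\ \eta_r(\xi)\ge\eta_r(\xi')-\Delta\text{ whenever }\xi\text{ is listed above }\xi'\}.$$
For $\Delta=0$, this is the zero set of the margin-zero ranking loss that CAIL uses in smoothed form. Membership alone guarantees nothing, since a constant reward explains every ranking.

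### 4.1 Optimization of the Spread

Define the *spread* of a reward, and a ratio comparing it with the true spread:
$$\operatorname{sp}(r)=\max_{\pi,\pi'\in\Pi}\big(\eta_r(\pi)-\eta_r(\pi')\big),\qquad \kappa(r)=1+\frac{\operatorname{sp}(r^*)}{\operatorname{sp}(r)},$$
with $0/0=0$. The algorithm MaxSpread computes
$$\hat r\in\arg\max_{r\in\mathcal V}\operatorname{sp}(r)$$
and returns $\pi_{\hat r}$. The corresponding confidence is $\hat\beta=p_{\pi_{\hat r}}/p_{\rm dem}$. Because $r^*\in\mathcal V$, we have $\kappa(\hat r)\le2$. The algorithm does not use $\alpha$, $\tau$, $C$ or $K$.

### 4.2 Theoretical Results

All proofs are in the Appendix. Two trajectories are *$\ell$-discordant* for two rewards if one reward prefers the first by more than $\ell$ and the other prefers the second by more than $\ell$.

**Theorem 1 (Rigidity).** *Let $\pi$ be $\tau$-forgetful, let $r,r'$ be rewards, and let $\ell\ge0$. Suppose some set of trajectories of $P_\pi$-probability at least $1/2$ contains no $\ell$-discordant pair. Then for some $\lambda\in[0,1]$,*
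$$\operatorname{sd}_\pi\big(\lambda\,\eta_r(\xi)-(1-\lambda)\,\eta_{r'}(\xi)\big)\lesssim\tau+\ell .$$

**Remark 1.** Each return can have standard deviation of order $\sqrt{\tau H}$, but the residual does not grow with $H$. No lower bound on transition probabilities or variances is assumed, and the dynamics may depend on time.

Let $\operatorname{err}(r)$ be the probability that $r$ and $r^*$ order two independent demonstrations in strictly opposite ways.

**Theorem 2 (Pairwise Error Bounds Regret).** *Every reward $r$ satisfies*
$$\operatorname{Reg}(\pi_r)\lesssim\kappa(r)\sqrt{CH}\,\Big(\tau+\frac{L\cdot\operatorname{err}(r)}{\alpha^2}\Big).$$

**Remark 2.** The error is measured only on demonstrations. The trajectories of $\pi_r$ may have probability exponentially small in $H$ under $P$.

**Theorem 3 (Upper Bound).** *Let $\delta\in(0,1)$ and $\bar d=d+\log(2/\delta)$.*

*(a) Suppose $m\ge c\bar d/\alpha$ demonstrations are ranked. With probability at least $1-\delta$, every $r\in\mathcal V$ satisfies $\operatorname{Reg}(\pi_r)\lesssim\kappa(r)\,\mathcal E$, where*
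$$\mathcal E=\sqrt{CH}\,\Big(\tau+\Delta+\frac{\bar dL}{\alpha^2m^2}\Big).$$
*In particular, MaxSpread has regret $O(\mathcal E)$.*

*(b) Let $\mathcal R$ be finite, with $d=\log|\mathcal R|$. Suppose instead that $m$ independent pairs of demonstrations receive independent noisy labels. Assume that $\xi$ is preferred to $\xi'$ with probability at least $1/2$ when $\eta_{r^*}(\xi)\ge\eta_{r^*}(\xi')$, and at least $1/2+\gamma$ when $\eta_{r^*}(\xi)>\eta_{r^*}(\xi')+\Delta$. Let $\mathcal V$ contain the rewards whose empirical error, counting ties as $1/2$, is within $\sqrt{2\bar d/m}$ of the minimum. If*
$$m\ge\frac{c\,\bar dL^2}{\alpha^4\gamma^2(\tau+\Delta)^2},$$
*then with probability at least $1-\delta$, MaxSpread has regret $O(\sqrt{CH}(\tau+\Delta))$.*

**Remark 3.** The noise in (b) may vary from pair to pair. Bradley–Terry labels satisfy the assumption with $\Delta=1$ and $\gamma=0.23$, and no factor exponential in $H$ appears.

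**Theorem 4 (Lower Bound).** *Let $2\le\tau\le H$, $C\ge16$, $d\ge1$, $K\ge1$, $0<\alpha\le1$ and $m\ge2$. There are an MDP, classes $\Pi$ and $\mathcal R$, and a law $P$ with these parameters such that the following holds. Every learner that knows them and sees an exact ranking of $m$ demonstrations has, for some $r^*\in\mathcal R$,*
$$\mathbb E\operatorname{Reg}\gtrsim\frac1{\log m}\min\Big\{H,\ \sqrt{CH}\,\Big(\tau+\frac{dL}{\alpha^2m^2}\Big)\Big\}.$$
*The factor $1/\log m$ can be dropped when $dL/(\alpha m)^2\ge c\tau$.*

**Remark 4.** The learner here knows $P$, so further unranked demonstrations cannot improve the rate. Now fix $\alpha,\tau,C,\delta$, and aim for regret $\epsilon H$ from an exact ranking, where $H^{-1/2}\ll\epsilon\ll1$. With one reliable demonstrator, $O(d+\sqrt{d/\epsilon})$ ranked demonstrations suffice. With arbitrarily many, the number is $O(d+H^{1/4}\sqrt{d/\epsilon})$, and the second term is necessary. Magnitudes are learned from nearly tied pairs, and varying optimality makes such pairs rarer.

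The factor $\sqrt{CH}$ disappears when the learner can choose what is compared. A trajectory is *feasible* if some policy produces it with positive probability.

**Theorem 5 (Comparisons of Rollouts).** *Let $\Pi$ consist of all Markov policies, and suppose all are $\tau$-forgetful. No demonstrations or coverage are assumed.*

*(a) If no two feasible trajectories are $\Delta$-discordant for $r^*$ and $r$, then $\operatorname{Reg}(\pi_r)\lesssim\kappa(r)(\tau+\Delta)$.*

*(b) For finite $\mathcal R$, regret $O(\tau)$ is attainable with at most $|\mathcal R|-1$ exact comparisons and $O(|\mathcal R|H^2/\tau^2)$ rollouts in expectation. For $\tau\ge2$, no number of comparisons guarantees expected regret below $(\tau-1)/8$.*

*(c) For the $k$-dimensional linear class of Section 4.3, $c\,\bar d\,(H/\tau)^3$ nonadaptive exact comparisons give regret $O(k\tau)$ with probability at least $1-\delta$.*

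### 4.3 An Implementation of MaxSpread

Let $r_\theta=\langle\theta,\phi\rangle$ with $\theta\in[-1,1]^k$ and $\|\phi(s,a)\|_1\le1$. Then $d\lesssim k\log(2H)$, and $\mathcal V$ is a polytope. Assume a planner that optimizes any linear reward over $\Pi$. For bounded confidences, planning is a linear program in $p_\pi$.

Consider the differences of expected feature sums between policies in $\Pi$. With polynomially many planner calls, the barycentric spanner algorithm [20] finds at most $k$ differences $x_i$ such that every difference is a combination of them with coefficients in $[-2,2]$. Hence
$$\max_i|\langle\theta,x_i\rangle|\le\operatorname{sp}(r_\theta)\le2k\max_i|\langle\theta,x_i\rangle| .$$
Maximizing each $\pm\langle\theta,x_i\rangle$ over $\mathcal V$ takes at most $2k$ linear programs. The best solution $\theta_1$ has $\kappa(r_{\theta_1})\le1+2k$, so its regret is $O(k\mathcal E)$.

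One more linear program removes the factor $k$ whenever $\operatorname{sp}(r^*)\ge ck\mathcal E$. Let $x$ be the feature difference between the best and worst policies for $\theta_1$. The guarantee of Theorem 3(a) also applies to worst policies, by negating both rewards in Lemma 5(b). So the true parameter satisfies $\langle\theta^*,x\rangle\ge\operatorname{sp}(r^*)/2$. A maximizer of $\langle\theta,x\rangle$ over $\mathcal V$ therefore has $\kappa\le3$ and regret $O(\mathcal E)$.

## 5 Examples

**The Error $\tau$ Is Necessary.** Draw independent fair bits $u,w$, and hold each in the state for $\tau$ steps, one after the other. The returns $\tau(u+w/3)$ and $\tau(u+2w/3)$ induce the same order. The residual in Theorem 1 has variance $\frac{\tau^2}{4}\big((2\lambda-1)^2+(\lambda-\frac23)^2\big)\gtrsim\tau^2$ for every $\lambda$.

**Forgetting Is Necessary.** Take the first instance in the proof of Theorem 4 with $\tau=H$ and $C=16$. It has one Markov demonstrator and two candidate rewards, and it forces regret $\Omega(H)$ for every $m\le e^H$.

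**Coverage by the Pooled Data Is Insufficient.** Take one state per step and three actions with rewards $x,\frac12,-\frac12$, where $x\in\{\frac14,\frac34\}$. Half of the demonstrations always play the first action. The others play the remaining two uniformly. Both demonstrators are $1$-forgetful, and together they play every action with probability at least $1/4$.

By Hoeffding's inequality, the second demonstrator reaches return $H/4$ with probability at most $e^{-H/8}$. For $m\le e^{H/8}/2$, the ranking is therefore the same for both values of $x$ with probability at least $1/2$. The optimal action depends on $x$, so the regret is $\Omega(H)$.

## 6 Conclusion

**Summary.** For a forgetful demonstrator, two additive rewards with the same ranking have returns that are affinely related up to the forgetting time. This makes the optimal confidence learnable from rankings alone, at the rate given by Theorems 3 and 4. The remaining price of ordinal feedback is $\tau\sqrt{CH}$ from demonstrations, up to $\log m$, and $\tau$ from the learner's own rollouts.

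**Limitations and Future Work.** We assume known dynamics, a realizable reward class, and coverage of all of $\Pi$. The demonstration bounds are informative only when $H$ is large compared with $C\tau^2$, and the constants are not optimized. The guarantees concern MaxSpread and not the gradient dynamics of CAIL. We do not know whether the factor $k$ in Theorem 5(c) can be removed with polynomially many comparisons.

## A Proofs

### A.1 Preliminaries

We first estimate the characteristic function of a return at frequencies below the inverse forgetting time.

**Lemma 1.** *Under a $\tau$-forgetful policy, let $W=\sum_hw(X_h)$ with $|w|\le b$. Put $\varepsilon=4\tau b$, $\sigma^2=\operatorname{Var}W$ and $\chi=\mathbb Ee^{i(W-\mathbb EW)}$. Then:*

*(a) $\sigma^2\le128\,\tau Hb^2$.*

*(b) If $\varepsilon\le10^{-4}$, then $|\chi|\le2e^{-\sigma^2/80}$.*

*(c) If $\varepsilon\le10^{-4}$, then $|\chi-e^{-\sigma^2/2}|\lesssim\varepsilon^{1/4}e^{-\sigma^2/200}$.*

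*Proof.* We may assume $b>0$. Let $X_0$ be a constant, with $w(X_0)=0$, and discard values of zero probability. For a complex function $f$, let $\operatorname{osc}f$ be the diameter of its range. Definition 1 and coupling give
$$\operatorname{osc}\,\mathbb E[f(X_{h+j})\mid X_h=\cdot\,]\le2^{-\lfloor j/\tau\rfloor}\operatorname{osc}f.\tag{1}$$
So $U_h(x)=\mathbb E[\sum_{j\ge h}w(X_j)\mid X_h=x]$ has oscillation at most $\varepsilon$. The martingale differences
$$D_h=U_h(X_h)-\mathbb E[U_h(X_h)\mid X_{h-1}]$$
satisfy $|D_h|\le\varepsilon$ and sum to $W-\mathbb EW$. For an interval $I=(h,h']$, put
$$M_I=\sum_{j\in I}D_j=\sum_{j=h}^{h'-1}w(X_j)+U_{h'}(X_{h'})-U_h(X_h),\qquad v_I=\mathbb EM_I^2 .$$
The numbers $v_I$ add over adjacent intervals. If $|I|\le\tau$, then given $X_h$, the variable $M_I$ has mean zero and varies by at most $2\tau b+\varepsilon$. Thus $|M_I|\le2\varepsilon$. Summing over at most $2H/\tau$ such intervals proves (a).

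We need three estimates for a general interval, the second for any $|f|\le1$:
$$\big|\mathbb E[M_I^2\mid X_h]-v_I\big|\le8\varepsilon^2,\tag{2}$$
$$\big|\mathbb E[M_If(X_{h'})\mid X_h]\big|\le8\varepsilon,\tag{3}$$
$$\mathbb E[M_I^4\mid X_h]\le81(\varepsilon^2+2\bar v)\bar v,\qquad\bar v=v_I+8\varepsilon^2.\tag{4}$$

For (2), cut $I$ from the left into pieces of length $\tau$, numbered $j=0,1,\dots$, the last possibly shorter. The second moment of a piece given its starting state lies in $[0,4\varepsilon^2]$. By (1), its expectation given $X_h$ has oscillation at most $4\varepsilon^22^{-j}$. Sum over $j$.

For (3), cut from the right. The expectation of $f(X_{h'})$ given the end of piece $j$ is within $2^{1-j}$ of a constant. The piece has conditional mean zero and is bounded by $2\varepsilon$, so it contributes at most $4\varepsilon2^{-j}$.

For (4), use Burkholder's inequality $\|\sum D_j\|_4\le3\|(\sum D_j^2)^{1/2}\|_4$ [21], and expand
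$$\Big(\sum_jD_j^2\Big)^2=\sum_jD_j^2\Big(D_j^2+2\sum_{j'>j}D_{j'}^2\Big).$$
By (2), the inner sum has conditional mean at most $\bar v$ given the first $j$ steps. Likewise $\mathbb E[\sum_jD_j^2\mid X_h]\le\bar v$.

Now fix $v\ge36\varepsilon^2$. Cut $(0,H]$ greedily into *full* windows with $v\le v_I\le v+\varepsilon^2$, and a possible last window with $v_I<v$. In every window, $\bar v\le5v/4$ and (4) is at most $256v^2$.

For (b), take $v=1/200$, so that $8\varepsilon\le v/4$. Fix a full window and condition on $X_h$. Since $x\sin x\ge x^2-x^4/6$,
$$|\mathbb EM_Ie^{iM_I}|\ge\mathbb EM_I\sin M_I\ge\tfrac34v-\tfrac{256}{6}v^2\ge\tfrac v2 .$$
Let $|f|\le1$ and write $|\mathbb Ee^{iM_I}f(X_{h'})|=1-g$. Multiply $f$ by a constant of modulus one to make this expectation nonnegative. Then $\mathbb E|e^{iM_I}-\bar f(X_{h'})|^2\le2g$. By (3) and Cauchy–Schwarz,
$$\tfrac v2\le\tfrac v4+\sqrt{\tfrac54v\cdot2g},$$
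so $g\ge v/40$.

Thus the operator $f\mapsto\mathbb E[e^{iM_I}f(X_{h'})\mid X_h=\cdot\,]$ has norm at most $1-v/40$ in sup norm for a full window, and at most $1$ for the last window. By the Markov property, $\chi$ is the composition of these operators applied to $1$. There are at least $\sigma^2/(2v)-1$ full windows, which gives (b).

For (c), take $v=\varepsilon$. Taylor's formula, (2) and (4) show that every window satisfies
$$\mathbb E[e^{iM_I}\mid X_h]=e^{-v_I/2}+O(\varepsilon^{3/2}).$$
There are at most $\sigma^2/\varepsilon+1$ windows. Removing them one at a time from the right gives $|\chi-e^{-\sigma^2/2}|\lesssim\sqrt\varepsilon(1+\sigma^2)$. By (b), the same quantity is at most $3e^{-\sigma^2/80}$. The geometric mean of these two bounds gives (c). ∎

**Definition 2 (Diffuse).** A random vector $Y\in\mathbb R^2$ is *diffuse at scale $\ell$* if, for each $Z\in\{Y,Y_1,Y_2\}$, each center $y$ and each $t\ge\ell$,
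$$\Pr(\|Z-y\|_\infty\le t)\le\frac{c_0\,t^{\dim Z}}{\sqrt{\det\operatorname{Cov}Z}}.$$
Here $c_0$ is a fixed, sufficiently large absolute constant. A zero denominator makes the condition vacuous.

Linear images of log-concave laws are log-concave. In dimension at most two, an isotropic log-concave density is bounded by an absolute constant [22]. So log-concave vectors are diffuse at every scale.

**Lemma 2.** *Under a $\tau$-forgetful policy, let $Y=(\eta_r(\xi),\eta_{r'}(\xi))$. Then:*

*(a) $Y$ is diffuse at scale $\tau$.*

*(b) $\Pr(\|Y-\mathbb EY\|_\infty\le c_1\tau)\gtrsim\tau/H$ for an absolute constant $c_1$.*

*Proof.* (a) Let $j=\dim Z$, $t\ge\tau$ and $T=10^5t$. The function
$$\prod_{l=1}^j\Big(\frac{\sin(x_l/2T)}{x_l/2T}\Big)^2=T^j\int_{[-1/T,1/T]^j}\prod_l(1-T|u_l|)\,e^{i\langle u,x\rangle}du$$
is nonnegative, and is at least $1/2$ when $\|x\|_\infty\le t$. For $u$ in this cube, Lemma 1(b) applies to $\langle u,Z\rangle$. Hence
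$$\Pr(\|Z-y\|_\infty\le t)\le4T^j\int_{\mathbb R^j}e^{-u^\top\operatorname{Cov}(Z)u/80}du\lesssim\frac{t^j}{\sqrt{\det\operatorname{Cov}Z}}.$$

(b) Let $A$ be a large constant, $\tilde Y=(Y-\mathbb EY)/(A\tau)$ and $\Sigma=\operatorname{Cov}\tilde Y$. Let $g$ be the density of a sum of four independent uniform vectors in $[-\frac12,\frac12]^2$. It is twice continuously differentiable and supported on $[-2,2]^2$. Its Fourier transform $\hat g$ takes values in $[0,1]$. Therefore, with $\nabla^2$ the Laplacian,
$$\mathbf 1\{\|x\|_2\le A\}\ge\Big(1-\frac{\|x\|_2^2}{A^2}\Big)\hat g(x)=\int\big(g+A^{-2}\nabla^2g\big)(u)\,e^{i\langle u,x\rangle}du.$$

Put $J=\int_{[-2,2]^2}e^{-u^\top\Sigma u/200}du$. Since $g\gtrsim1$ on $[-\frac15,\frac15]^2$, rescaling by $10$ gives $\int g(u)e^{-u^\top\Sigma u/2}du\gtrsim J$.

Take expectations at $x=\tilde Y$. Lemma 1 applies to $\langle u,Y\rangle/(A\tau)$ with $\varepsilon\le16/A$. By part (c), replacing the characteristic function by the Gaussian one in the $g$ term costs $O(A^{-1/4}J)$. By part (b), the Laplacian term is $O(A^{-2}J)$. For a large absolute $A$, we obtain $\Pr(\|\tilde Y\|_2\le A)\gtrsim J$.

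Finally, Lemma 1(a) gives $\|\Sigma\|\lesssim H/\tau$. Integrating over a disc of radius $\sqrt{\tau/H}$ gives $J\gtrsim\tau/H$. Take $c_1=A^2$. ∎

The next two lemmas concern the plane. Two points are *$\ell$-discordant* if their difference has one coordinate above $\ell$ and the other below $-\ell$. An *$\ell$-chain* is a measurable set with no such pair. A *strip* is a set $\{j\ell\le y_1+y_2<(j+1)\ell\}$ with $j\in\mathbb Z$. Put
$$\rho(Y)=\min_{\lambda\in[0,1]}\operatorname{sd}\big(\lambda Y_1-(1-\lambda)Y_2\big).$$

**Lemma 3.** *If $Y$ is diffuse at scale $\ell>0$ and lies in an $\ell$-chain $\Gamma$ with probability at least $1/2$, then $\rho(Y)\le c_2\ell$ for an absolute constant $c_2$.*

*Proof.* Let $s_1^2\ge s_2^2$ be the eigenvalues of $\operatorname{Cov}Y$. We first show that $s_2\lesssim\ell$, and may assume $s_2\ge\ell$.

By Chebyshev's inequality, $O(s_1/\ell)$ strips carry probability at least $3/4$. Two points of $\Gamma$ in one strip differ by at most $2\ell$ in each coordinate. Indeed, a difference above $2\ell$ in one coordinate would force a difference below $-\ell$ in the other. So $O(s_1/\ell)$ squares of radius $2\ell$ carry probability at least $1/4$, and
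$$\frac14\lesssim\frac{s_1}{\ell}\cdot\frac{\ell^2}{s_1s_2}.$$

Thus $Z=aY_1+bY_2$ has standard deviation $O(\ell)$ for some $a,b$ with $|a|+|b|=1$. If $ab\le0$, we are done.

Otherwise, by symmetry, assume $a\ge1/2$ and $b>0$. With probability at least $1/4$, both $Y\in\Gamma$ and $|Z-\mathbb EZ|\le2\operatorname{sd}(Z)$. If two such values have $y_1-y_1'>\ell$, then $y_2-y_2'\ge-\ell$. This gives $a(y_1-y_1')\le4\operatorname{sd}(Z)+\ell$. So $Y_1$ lies in an interval of length $O(\ell)$ with probability at least $1/4$. Diffuseness gives $\operatorname{sd}(Y_1)\lesssim\ell$, and we take $\lambda=1$. ∎

**Lemma 4.** *Let $\nu$ be a planar law under which every $8\ell$-chain has mass at most $1/2$, and some $n$ strips have total mass at least $7/8$. Let $\mu\ge\alpha\nu$ be a probability measure. Then:*

*(a) Two independent draws from $\mu$ are $\ell$-discordant with probability $\gtrsim\alpha^2/n$.*

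*(b) The probability that $m$ independent draws from $\mu$ form an $\ell$-chain is at most $2\exp\big(-\Omega(\min\{\alpha m,\alpha^2m^2/n\})\big)$.*

*Proof.* We construct at most $n$ weights $w_e$ and pairs of laws $\nu_e,\nu_e'$ such that
$$\nu\ge\sum_ew_e(\nu_e+\nu_e'),\qquad\sum_ew_e\ge\tfrac1{16},\tag{5}$$
and draws from $\nu_e$ and $\nu_e'$ are always $\ell$-discordant.

In each of the $n$ strips, fix a conditional median of $y_1-y_2$. The points of the strip where $y_1-y_2$ is within $3\ell$ of this median form its *cell*.

*Case 1: the parts of these strips outside their cells have total mass at least $1/8$.* By symmetry, assume that mass at least $1/16$ lies above the cells. In each strip, pair the part above the cell with the part at or below the median. Use the two conditional laws, with weight equal to the mass of the former part, which is at most that of the latter. Across the two parts, $y_1-y_2$ differs by more than $3\ell$, while $y_1+y_2$ differs by less than $\ell$. Such points are $\ell$-discordant.

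*Case 2: otherwise, the cells have total mass at least $3/4$.* Each cell has diameter at most $3.5\ell$ in each coordinate. Join two cells if some pair of their points is $8\ell$-discordant. Then every pair across the two cells is $\ell$-discordant.

While two joined cells both have mass left, subtract the smaller remaining mass $w_e$ from both, and record their conditional laws. Each step exhausts a cell, so there are at most $n$ steps. The cells that still have mass form an $8\ell$-chain, so the remaining mass is at most $1/2$. Hence $2\sum_ew_e\ge1/4$. This proves (5).

Part (a) follows because the probability is at least $\alpha^2\sum_ew_e^2\ge\alpha^2/(256n)$.

For (b), draw a Poisson number of points with mean $m/2$. By (5), the sample contains independent Poisson samples from all the $\nu_e$ and $\nu_e'$, with mean sizes $x_e=\alpha mw_e/2$. If it is an $\ell$-chain, then for each $e$ one of the two samples is empty. This has probability
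$$e^{-x_e}(2-e^{-x_e})\le e^{-\psi(x_e)},\qquad\psi(x)=x-\log(1+x).$$
The function $\psi$ is convex and increasing, and $\psi(x)\ge\min\{x,x^2\}/4$. Therefore
$$\sum_e\psi(x_e)\ge n\,\psi\Big(\frac{\alpha m}{32n}\Big)\gtrsim\min\{\alpha m,\alpha^2m^2/n\}.$$
The probability of forming a chain is nonincreasing in the sample size, and the Poisson size is at most $m$ with probability at least $1/2$. Passing to exactly $m$ points thus costs a factor of at most $2$. ∎

**Lemma 5.** *(a) For every reliable $\pi_z$ and every reward $u$, we have $\operatorname{sp}(u)\le2\sqrt{CH}\,\operatorname{sd}_{\pi_z}(\eta_u(\xi))$.*

*(b) If $\operatorname{sp}(\lambda r^*-(1-\lambda)r)\le E$ for some $\lambda\in[0,1]$ and $E>0$, then $\operatorname{Reg}(\pi_r)\le2\kappa(r)E$.*

*Proof.* (a) Let $A$ be the advantage function of $\pi_z$ for $u$. Reveal states and actions one at a time. The variables $A(X_h)$ are among the increments of the resulting martingale for $\eta_u(\xi)$. Hence $H\sum p_{\pi_z}A^2\le\operatorname{Var}_{\pi_z}\eta_u(\xi)$. For $\pi\in\Pi$, the performance difference identity [23] and Cauchy–Schwarz give
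$$|\eta_u(\pi)-\eta_u(\pi_z)|=H\Big|\sum p_\pi A\Big|\le\sqrt{CH}\,\Big(H\sum p_{\pi_z}A^2\Big)^{1/2}.$$

(b) Put $R=\operatorname{Reg}(\pi_r)\le\operatorname{sp}(r^*)$. The claim is trivial if either spread is zero. Comparing $\pi_{r^*}$ with $\pi_r$ gives $\lambda R\le E$. Comparing the best and worst policies for $r$ gives
$$(1-\lambda)\operatorname{sp}(r)\le E+\lambda\operatorname{sp}(r^*).$$
Multiplying by $R$ yields $(1-\lambda)R\operatorname{sp}(r)\le2E\operatorname{sp}(r^*)$. Add the bounds on $\lambda R$ and $(1-\lambda)R$. ∎

### A.2 Proof of Theoretical Results

**Proof of Theorem 1.** The pair of returns lies in a $(\tau+\ell)$-chain with probability at least $1/2$. It is diffuse at that scale by Lemma 2(a). Apply Lemma 3. ∎

**Proof of Theorem 2.** Let $Y=(\eta_{r^*}(\xi),\eta_r(\xi))$ and $\ell\ge\tau$. Call $r$ *$\ell$-far* if $\rho(Y)>8c_2\ell$ under every reliable demonstrator. If $r$ is not $\ell$-far, Lemma 5(a) gives a $\lambda\in[0,1]$ with
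$$\operatorname{sp}(\lambda r^*-(1-\lambda)r)\lesssim\ell\sqrt{CH}.\tag{6}$$

Suppose $r$ is $\ell$-far, and let $\nu$ be the law of $Y$ under the reliable mixture. By Lemmas 2(a) and 3, every $8\ell$-chain has mass below $1/2$ under each reliable demonstrator. It therefore has mass at most $1/2$ under $\nu$.

We next count strips. Lemma 1(a) shows that $\ell\lesssim\sqrt{\tau H}\le H$. Since $|Y_1+Y_2|\le2H$, all the mass lies in $O(H/\ell)$ strips. By Lemma 1(a) and Chebyshev's inequality, each demonstrator also puts mass at least $7/8$ in $O(\sqrt{\tau H}/\ell)$ strips. So Lemma 4 applies with $n\lesssim L/\ell$. For an absolute $c_3>0$,
$$\Pr(\text{two independent demonstrations are }\ell\text{-discordant})\ge c_3\alpha^2\ell/L.\tag{7}$$

Take $\ell=\tau+L\operatorname{err}(r)/(c_3\alpha^2)$. The left side of (7) is at most $\operatorname{err}(r)$, so (7) fails and $r$ is not $\ell$-far. Combine (6) with Lemma 5(b). ∎

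**Proof of Theorem 3.** (a) Take $\ell=\tau+\Delta+2+c\,\bar dL/(\alpha m)^2$. For an $\ell$-far member of the net, apply Lemma 4(b) with $n\lesssim L/\ell$, as above. The probability that the sample has no $\ell$-discordant pair is at most $2e^{-\bar d}=\delta e^{-d}$. So with probability at least $1-\delta$, every $\ell$-far member has such a pair.

Let $r\in\mathcal V$. Both $r$ and $r^*$ explain the ranking, so no sampled pair is $\Delta$-discordant for them. A nearest member $\tilde r$ of the net changes each return by at most $1$. Hence no sampled pair is $(\Delta+2)$-discordant for $r^*$ and $\tilde r$, and $\tilde r$ is not $\ell$-far. Replacing $\tilde r$ by $r$ in (6) adds at most $2$. Apply Lemma 5(b).

(b) Let $t=\sqrt{\bar d/(2m)}$ and $\ell=\tau+\Delta$. By Hoeffding's inequality, with probability at least $1-\delta$ every empirical error is within $t$ of its mean.

On every pair, $r^*$ minimizes the expected error. On an $\ell$-discordant pair, the other reward has expected error larger by at least $2\gamma$. Thus $r^*\in\mathcal V$, which gives $\kappa(\hat r)\le2$. Also $\hat r$ has excess expected error at most $4t$, so its probability of $\ell$-discordance is at most $2t/\gamma$.

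For the stated $m$, this is below the right side of (7). So $\hat r$ is not $\ell$-far, and (6) and Lemma 5(b) finish the proof. ∎

**Proof of Theorem 4.** We use two instances. Both consist of $n=\lfloor H/\tau\rfloor$ blocks of length $\tau$, followed by idle steps of reward zero. Each block starts from a fixed state, so every Markov policy is $\tau$-forgetful. The first step of a block has reward zero, and its other $\tau-1$ steps are *active*. There are $N=n(\tau-1)\ge H/4$ active steps. Ties in the ranking are broken by sample index. Put $\ell_*=dL/(\alpha m)^2$.

*Instance 1: an exchange rate that the ranking hides.* Let $0<\epsilon\le1/4$. At the start of each block, the agent chooses to gamble or to work.

- A gamble is won with probability $3\epsilon$. Each active step of the block pays $1$ after a win and $0$ after a loss.
- When working, the agent chooses $a\in\{-1,0,1\}$ at each active step and receives $\theta a$.

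The two candidate rewards have $\theta=2\epsilon$ and $\theta=4\epsilon$, and $\Pi$ contains all policies. All demonstrations come from one policy. It gambles with probability $1/2$, and when working it plays each of $\pm1$ with probability $2/C$. Every state-action density ratio is at most $C$, so coverage holds.

A return equals $(\tau-1)G+\theta T$, where $G$ counts wins and $T$ is the sum of the work actions. Put $x=\log(4m)$ and $b=\sqrt{8Hx/C}+x$. Apply Bernstein's inequality conditionally on the block choices. With probability at least $1/2$, all $m$ demonstrations have $|T|\le b$.

Choose $\epsilon=\min\{1/4,(\tau-1)/(9b)\}$. On this event $\theta|T-T'|<\tau-1$ for every pair. So the ranking is lexicographic in $(G,T)$ for both values of $\theta$.

Suppose a policy works in an expected fraction $\omega$ of the blocks. Its regret is at least $\omega\epsilon N$ when $\theta=2\epsilon$, and at least $(1-\omega)\epsilon N$ when $\theta=4\epsilon$. For one of the two rewards, therefore,
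$$\mathbb E\operatorname{Reg}\ge\frac{\epsilon N}{4}\gtrsim\min\Big\{H,\ \tau\sqrt{\frac{CH}{x}},\ \frac{\tau H}{x}\Big\}\gtrsim\frac{\min\{H,\tau\sqrt{CH}\}}{\log m}.$$
This proves the theorem when $\ell_*<c\tau$.

*Instance 2: few nearly tied pairs.* Assume $\ell_*\ge c\tau$. Let $k=\lfloor d/\log2\rfloor\ge d/2$ and $0<\theta\le1$.

At the start of a block, the agent chooses $u\in\{0,1\}$, which stays in the state during the block. Each active step displays a fresh uniform index $j\in[k]$. Action $a\in\{-1,0,1\}$ pays $(u+\theta v_ja)/2$, where $v\in\{\pm1\}^k$ indexes $\mathcal R$.

One further action pays $-1$, and $\Pi$ consists of the policies that never use it. The law $Q$ uses it at every active step. Its demonstrations are thus recognizable and are always ranked last.

There are $K'=\min\{K,\lfloor\sqrt n\rfloor\}$ equally likely reliable demonstrators. Demonstrator $z\in[K']$ chooses $u=1$ with probability $q_z=\frac14+\frac{z}{2\sqrt n}\in[\frac14,\frac34]$. It plays each of $\pm1$ with probability $4/C$, and $0$ otherwise. Every density ratio is again at most $C$.

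Twice the return of a reliable demonstration is
$$(\tau-1)G+\theta\langle v,T\rangle,$$
where $G$ counts blocks with $u=1$ and $T_j$ sums the actions taken at index $j$. The vector $T$ is independent of $G$, and $\mathbb E\|T\|_2^2\le8H/C$.

For fixed $g\in\{0,\dots,n\}$, the function $q\mapsto\Pr(\mathrm{Bin}(n,q)=g)$ is unimodal and has integral $1/(n+1)$. It is $O(n^{-1/2})$ on $[\frac14,\frac34]$. Comparing its sum over the $q_z$ with its integral shows that this sum is $O(n^{-1/2})$. Hence
$$\max_g\Pr(G=g)\lesssim\frac1{K'\sqrt n}\lesssim\frac\tau L.\tag{8}$$

Draw $v$ uniformly and condition on the demonstrations, which are independent of $v$. Consider a reliable pair with $G\ne G'$. By Hoeffding's inequality, its order differs from that of $G,G'$ with probability at most
$$\exp\Big(-\frac{(\tau-1)^2(G-G')^2}{2\theta^2\|T-T'\|_2^2}\Big),$$
read as zero when $T=T'$. A bit of mean $p$ has entropy at most $2\sqrt p$. When $G=G'$, the entropy of the order is at most $\log2$.

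Summed over all integer values of $G-G'$, these entropy bounds total $O(1+\theta\|T-T'\|_2/\tau)$. By (8), each value has probability $O(\tau/L)$. So the order of a reliable pair has expected conditional entropy $O\big((\tau+\theta\sqrt{H/C})/L\big)$.

These pairwise orders determine the ranking, and the expected number of reliable pairs is at most $(\alpha m)^2$. Thus
$$I(v;\text{data})\lesssim\frac{d\,(\tau+\theta\sqrt{H/C})}{\ell_*}.$$
Take $\theta=\min\{1,\ \ell_*\sqrt{C/H}/c\}$. For $c$ large enough, the information is at most $k/8$.

For the learner's policy $\hat\pi$, let $y_j=k\,\mathbb E_{\hat\pi}[T_j]/N\in[-1,1]$. Pinsker's inequality gives $\mathbb E[v_jy_j]\le\sqrt{2I(v_j;\text{data})}$. Since the $v_j$ are independent, $\sum_jI(v_j;\text{data})\le k/8$. Hence $\frac1k\sum_j\mathbb E[v_jy_j]\le\frac12$.

The optimal value is $N(1+\theta)/2$, while $\hat\pi$ has value at most $\frac N2\big(1+\frac\theta k\sum_jv_jy_j\big)$. Therefore
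$$\mathbb E\operatorname{Reg}\ge\frac{\theta N}{4}\gtrsim\min\{H,\ \ell_*\sqrt{CH}\}$$
on average over $v$, and so for some $v$. ∎

**Proof of Theorem 5.** Let $r,r'$ be rewards, and let $R$ be the regret of $\pi_r$ under $r'$. We first prove a claim. If
$$R>c\Big(1+\frac{\operatorname{sp}(r')}{\operatorname{sp}(r)}\Big)(\tau+\Delta),$$
then there is a Markov policy $\pi'$ such that independent rollouts of $\pi_r$ and $\pi'$ are $\Delta$-discordant with probability $\gtrsim(\tau/H)^2$.

Let $\pi^-$ minimize $\eta_r$, and put $t=R/(2\operatorname{sp}(r'))\le1/2$. The distribution $p=(1-t)p_{\pi_{r'}}+t\,p_{\pi^-}$ is realized by the Markov policy $\pi'(a\mid s)\propto p(s,a)$. It satisfies
$$\eta_{r'}(\pi')-\eta_{r'}(\pi_r)\ge R/2,\qquad\eta_r(\pi_r)-\eta_r(\pi')\ge t\operatorname{sp}(r).$$
Both gaps exceed $\Delta+2c_1\tau$. By Lemma 2(b), each rollout has both returns within $c_1\tau$ of their means with probability $\gtrsim\tau/H$. This proves the claim.

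(a) Apply the claim with $r'=r^*$.

(b) Start with $\mathcal V=\mathcal R$, and let $\hat r$ maximize the spread over $\mathcal V$. If $\pi_{\hat r}$ has regret at most $2c\tau$ under every $r'\in\mathcal V$, return it. Otherwise the claim, with $\Delta=0$, finds a pair that $\hat r$ and some $r'\in\mathcal V$ order in strictly opposite ways. This takes $O(H^2/\tau^2)$ rollouts in expectation.

Ask for a comparison of that pair, and delete the rewards that strictly contradict the answer. At least one reward is deleted, and $r^*$ never is. Repeating this proves the upper bound.

For the lower bound, offer one initial choice. The agent receives either $x$ per step for $\tau-1$ steps, or the result of a single fair lottery between $0$ and $1$ per step for $\tau-1$ steps. All later steps are idle. The values $x=1/4$ and $x=3/4$ order all trajectories identically. The two regrets of any policy sum to $(\tau-1)/4$.

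(c) The expected feature sums of Markov policies form a convex polytope of dimension at most $k$. Generate each rollout from a fresh Markov policy $\pi$ whose expected feature sum is uniform on this polytope. Compare independent pairs, and run MaxSpread on the rewards that contradict no answer.

For $r$ in the net, $\bar Y=(\eta_{r^*}(\pi),\eta_r(\pi))$ is log-concave, hence diffuse at every scale. Put $\ell=2c_1\tau+2$.

Suppose $\rho(\bar Y)>8c_2\ell$. By Lemmas 3 and 4(a), with $n\lesssim H/\tau$, two draws of $\bar Y$ are $\ell$-discordant with probability $\gtrsim\tau/H$. By Lemma 2(b), two rollouts are then $2$-discordant with probability $\gtrsim(\tau/H)^3$. A union bound shows that, with probability at least $1-\delta$, every such $r$ has a $2$-discordant compared pair. No such $r$ is within $1/H$ of a reward consistent with the answers.

A member $r$ of the net nearest to $\hat r$ therefore has $\rho(\bar Y)\le8c_2\ell$. On a convex body of dimension at most $k$, the range of a linear function is at most $2(k+1)$ times its standard deviation under the uniform law [24]. Hence $\operatorname{sp}(\lambda r^*-(1-\lambda)r)\lesssim k\tau$ for some $\lambda\in[0,1]$. Replacing $r$ by $\hat r$ adds at most $2$. Since $\kappa(\hat r)\le2$, Lemma 5(b) gives regret $O(k\tau)$. ∎
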